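\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Lead}{\operatorname{Lead}}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\piv}{\operatorname{piv}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\excess}{\operatorname{excess}}
\newcommand{\ex}{\operatorname{ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Every Class of VC Dimension $d$ \\ Is Privately Learnable with $d$ Exceptions}
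\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every concept class of VC dimension $d$ can be learned, to any accuracy, by an algorithm that is (approximately) differentially private for all but $d$ of its training examples. For every $d$, the number $d$ is exactly optimal. Bun, Livni and Moran (FOCS 2020) showed that online-learnable classes need no exceptions. For general classes the known bounds were $O(d\log n)$ on a sample of size $n$, and $2^{O(d)}$ through sample compression. Our learner is proper, works in the agnostic setting, uses polynomially many examples, and protects every label.

The proof rests on a new form of stability that we call ``isolation''. It also gives a short proof of the theorem of Bun, Livni and Moran, and it answers a question of Livni, Moran, Nissim and Pabbaraju (NeurIPS 2024) on learning with credit attribution.
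\end{abstract}

\section{Introduction}

This paper asks how much privacy must be given up in order to learn a class that cannot be learned privately.

\paragraph{Differentially-Private Learning.}
A learning algorithm is differentially private (DP) if no single training example has much influence on the distribution of its output~\cite{DMNS06,KLNRS11}. The binary classes that admit such learners are known. Alon, Livni, Malliaris and Moran~\cite{ALMM19} proved that a finite Littlestone dimension is necessary, and Bun, Livni and Moran~\cite{BLM20} proved that it is sufficient. The sample complexity has since been brought down to a polynomial~\cite{GGKM21} and then to a nearly linear~\cite{MYan26} function of this dimension. A linear dependence can be necessary even when the VC dimension is two~\cite{ST26}.

For many familiar classes this characterization is an impossibility result. Thresholds, boxes, halfspaces and neural networks over the reals all have infinite Littlestone dimension. Whoever learns one of them must fail to protect somebody, however large the sample is. The characterization does not say how many people this has to be.

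\paragraph{Privacy with Exceptions.}
One way to count them is to declare some examples public in advance. Then $\tilde O(d/\alpha)$ public examples suffice to learn a class of VC dimension $d$ to error $\alpha$, and $\Omega(1/\alpha)$ are needed for every class of infinite Littlestone dimension~\cite{ABM19}. In this model the number of unprotected individuals grows without bound as the error decreases.

Livni, Moran, Nissim and Pabbaraju~\cite{LMNP24} let the learner choose. Along with its hypothesis, the learner announces a short list of examples on which it relied, and it owes a DP guarantee to every example that is not on the list. We call the listed examples \emph{exceptions}. The support vectors of a maximum-margin classifier are a good picture to keep in mind. It is shown in~\cite{LMNP24} that $O(d\log n)$ exceptions suffice on a sample of size $n$, and it is asked there whether the dependence on $n$ can be removed. We show that $d$ exceptions always suffice and that $d-1$ do not.

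\paragraph{Sample Compression.}
The question is a relative of the sample compression conjecture~\cite{LW86,FW95}, which asks for a consistent hypothesis to be encoded by $O(d)$ examples. A compression scheme of size $k$ gives a learner with $k$ exceptions: run the exponential mechanism over the hypotheses that can be reconstructed from a small random subsample. The scheme of Moran and Yehudayoff~\cite{MY16} thus gives an improper learner with $2^{O(d)}$ exceptions. To our knowledge, this was the best general bound that depends on $d$ alone.

If the unlisted examples must have no influence at all, one arrives at \emph{stable} compression schemes~\cite{BHMZ20}. The version of the conjecture for these schemes was recently refuted~\cite{Ref26}. Our result says that once the unlisted examples are allowed the small influence that differential privacy permits, the linear bound holds with constant one, and with a proper learner. It does not produce a compression scheme.

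\paragraph{Stability.}
The learner of~\cite{BLM20} is built on \emph{global stability}: it finds a hypothesis that is determined exactly by the data and yet does not depend on any particular example. Such a hypothesis can be released privately. We look for a hypothesis that has this character once $d$ examples are held fixed.

To define it, order the class arbitrarily. A set $R$ of examples \emph{isolates} a hypothesis $h$ if every earlier hypothesis either disagrees with $h$ on $R$ or disagrees with $h$ on many examples. Changing one example outside $R$ barely affects this property. Our main combinatorial result is that close to every member of the class there is a hypothesis isolated by at most $d$ examples.

\paragraph{Organization.}
Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} explains the ideas behind them. Section~\ref{sec:prelim} collects the background. Sections~\ref{sec:isolation}--\ref{sec:wrap} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conc} lists open questions.

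\subsection{Main Results}\label{sec:results}

We start with the privacy requirement; standard terms are defined in Section~\ref{sec:prelim}. A sample is a family $S=((x_i,y_i))_{i\in I}$ with $I\subseteq[n]$. Two samples are \emph{$i$-neighbors} if they coincide outside the index $i$. So the $i$'th example may be replaced, inserted or deleted.

\begin{definition}[Privacy with Exceptions]\label{def:exceptions}
Let $\cA$ be a randomized algorithm that maps a sample indexed by $I$ to a pair $(h,R)$, where $h$ is a hypothesis and $R\subseteq I$. We say that $\cA$ is \emph{$(\eps,\delta)$-private with $k$ exceptions} if $|R|\le k$ always, and
\[
\Pr[\cA(S)\in E]\le e^{\eps}\Pr[\cA(S')\in E]+\delta
\]
for every $i$, all $i$-neighbors $S,S'$, and every event $E$ consisting of pairs $(h,R)$ with $i\notin R$.
\end{definition}

The case $k=0$ is ordinary differential privacy. The guarantee is required on all samples, realizable or not. It is unaffected if the examples indexed by $R$ are published together with $h$. Section~\ref{sec:credit} relates it to the formulation in~\cite{LMNP24}.

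\begin{theorem}[$d$ Exceptions Suffice]\label{thm:main}
Let $\cH\subseteq\{\pm1\}^X$ have VC dimension $d\ge1$, and let $\eps,\delta,\alpha,\beta\in(0,1)$. There is
\[
n_0=\tilde O\left(\frac{d^4\,(d+\log(1/\beta\delta))}{\alpha\eps}\right)
\]
such that for every $n\ge n_0$ some algorithm is $(\eps,\delta)$-private with $d$ exceptions, always outputs a hypothesis $h\in\cH$, and has the following properties.
\begin{enumerate}
\item For every sample $S$ of size $n$, with probability at least $1-\beta$ we have $\loss_S(h)\le\min_{g\in\cH}\loss_S(g)+\alpha$.
\item If $\cD$ is realizable and $S\sim\cD^n$, then $\loss_\cD(h)\le\alpha$ with probability at least $1-\beta$.
\item On every input, each index is an exception with probability at most
\[
\min\left\{\frac\eps5,\ O\left(\frac{d^2\log n\,\log(2/\beta)}{\alpha n}\right)\right\}.
\]
\item With respect to changing one label, the algorithm is $(\eps,\delta)$-DP without exceptions.
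\end{enumerate}
If $2d$ exceptions are allowed, the factor $d^4$ in $n_0$ can be replaced by $d^2$.
\end{theorem}

Thus all that is given up is $d$ unlabeled points. Neither their number nor the sample size depends on the domain or on the Littlestone dimension. Since the learner is proper, the theorem extends beyond classification.

\begin{corollary}[Agnostic Learning and General Losses]\label{cor:agnostic}
Let $\ell:\Theta\times Z\to[0,1]$ be a loss such that $\{\ell(\theta,\cdot):\theta\in\Theta\}$ has pseudo-dimension at most $d$. There is an algorithm that is $(\eps,\delta)$-private with $d$ exceptions, uses
\[
\tilde O\left(\frac{d^4\,(d+\log(1/\beta\delta))}{\alpha\eps}\right)+O\left(\frac{d+\log(1/\beta)}{\alpha^2}\right)
\]
examples from an arbitrary distribution $\cD$, and with probability at least $1-\beta$ outputs $\hat\theta\in\Theta$ with
\[
\E_{z\sim\cD}\,\ell(\hat\theta,z)\le\inf_{\theta\in\Theta}\E_{z\sim\cD}\,\ell(\theta,z)+\alpha.
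\]
In particular, this applies to agnostic learning of every class of VC dimension $d$.
\end{corollary}

At the price of a larger sample, the VC dimension can be replaced by the exponent of the growth function $\pi_\cH$. This exponent is at most the VC dimension and can be much smaller.

\begin{theorem}[The Growth Exponent Suffices]\label{thm:density}
Suppose that $\pi_\cH(m)\le C(m+1)^s$ for all $m\ge0$. Then there is a proper algorithm that is $(\eps,\delta)$-private with $\lfloor s\rfloor$ exceptions and satisfies Items 1, 2 and 4 of Theorem~\ref{thm:main}, for every
\[
n\ge\tilde O\left(\frac{\log(2/\beta\delta)}{\alpha^{K}\eps}\right).
\]
The exponent $K$ and the hidden constants depend only on $C$ and $s$.
\end{theorem}

We turn to the lower bound. Say that $\cH$ \emph{contains $k$ independent thresholds} if for every $N$ there are points $x_{j,a}$, for $j\in[k]$ and $a\in[N]$, with the following property. For each $\theta\in[N+1]^k$, some $h\in\cH$ satisfies $h(x_{j,a})=+1$ exactly when $a\ge\theta_j$.

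\begin{theorem}[One Exception per Threshold]\label{thm:lower}
For every $k\ge1$ there is $c_k>0$ such that the following holds. Let $\cH$ contain $k$ independent thresholds, let $n\ge2$, and let $\delta\le c_k/(n^2\log n)$. Then no algorithm, proper or not, that is $(0.1,\delta)$-private with $k-1$ exceptions learns $\cH$ from $n$ examples with $\alpha=1/(32k)$ and $\beta=1/2$.
\end{theorem}

Define the \emph{exception number} $\ex(\cH)$ as the least $k$ such that, for all $\alpha,\beta$ and all large enough $n$, the class $\cH$ is learned from $n$ examples by an algorithm that is $(0.1,n^{-3})$-private with $k$ exceptions. In this language, the equivalence of~\cite{ALMM19,BLM20} says that $\ex(\cH)=0$ if and only if $\cH$ is online learnable.

\begin{theorem}[PAC Learning $\equiv$ Private Learning with Finitely Many Exceptions]\label{thm:equiv}
A class $\cH$ is PAC learnable if and only if $\ex(\cH)<\infty$. Moreover, for every $d\ge1$,
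\[
\max\{\ex(\cH):\VC(\cH)=d\}=d.
\]
\end{theorem}

Indeed, PAC learnability is equivalent to a finite VC dimension, and Theorem~\ref{thm:main} gives $\ex(\cH)\le\VC(\cH)$. For equality, take the class on $[d]\times\mathbb N$ whose members restrict to an arbitrary threshold on each of the $d$ rows. It has VC dimension $d$ and contains $d$ independent thresholds.

As another example, halfspaces in $\mathbb R^d$ have exception number exactly $d$. Their growth function is $O(m^d)$. They contain $d$ independent thresholds, witnessed by the points $x_{j,a}=ae_j$ and the halfspaces $\{u:\sum_ju_j/\theta_j\ge1\}$.

\subsubsection{Isolation}\label{sec:isodef}

Fix a well-ordering $\prec$ of $\cH$, independently of the data. If $\cH$ is countable, any enumeration will do. For a sample $S$ indexed by $I$, let
\[
\Delta(g,h)=\{i\in I:g(x_i)\ne h(x_i)\}.
\]
We call $|\Delta(g,h)|$ the \emph{distance} between $g$ and $h$.

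\begin{definition}[Isolation]\label{def:iso}
For $h\in\cH$ and $R\subseteq I$, let
\[
\iso_S(h,R)=\min\bigl\{|\Delta(g,h)|:\ g\prec h,\ \Delta(g,h)\cap R=\emptyset\bigr\},
\]
where $\min\emptyset=\infty$. We say that $h$ is \emph{$r$-isolated by $R$} if $\iso_S(h,R)\ge r$.
\end{definition}

Enlarging $R$ can only increase $\iso_S(h,R)$. We will show that an accurate hypothesis that is isolated by $R$ can be found privately, with $R$ as the set of exceptions. For Littlestone classes the empty set is enough.

\begin{proposition}[Littlestone Classes Need No Exceptions]\label{prop:littlestone}
Let $\Ldim(\cH)=L$ with $1\le L<\infty$. For every sample, every $c\in\cH$ and every $r\ge1$, some $h\in\cH$ within distance $2^{O(L^2)}r$ of $c$ is $r$-isolated by $\emptyset$.
\end{proposition}

\begin{proof}
Let $\rho_0=0$ and $\rho_{t+1}=(2^{t+1}+1)\rho_t+r$, so that $\rho_t\le2^{O(t^2)}r$. We prove the following for all $c\in\cH$, by induction on $t$. If the ball of radius $\rho_t$ around $c$ contains no hypothesis that is $r$-isolated by $\emptyset$, then it contains a class $V$ with $|V|\le2^t$ and $\Ldim(V)\ge t$. The case $t=L+1$ gives the proposition.

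For $t=0$ take $V=\{c\}$. For the step from $t$ to $t+1$, put $a=2^{t+1}\rho_t$. Start at $c$, and as long as the current hypothesis is within distance $a$ of $c$, move to an earlier hypothesis at distance less than $r$ from it. Such a move is always available. Since $\prec$ is a well-ordering, the walk ends, and it ends at some $c'$ with $a<|\Delta(c,c')|\le a+r$.

The balls of radius $\rho_t$ around $c$ and $c'$ lie in the ball of radius $\rho_{t+1}$ around $c$. By induction they contain suitable classes $V$ and $V'$. There are at most $2\cdot2^t\rho_t=a$ indices at which a member of $V$ differs from $c$ or a member of $V'$ differs from $c'$. Pick $i\in\Delta(c,c')$ outside these. All of $V$ gives $x_i$ one label and all of $V'$ gives it the other, so $\Ldim(V\cup V')\ge t+1$.
\end{proof}

Together with Section~\ref{sec:private}, this is a complete proof of the theorem of~\cite{BLM20}, by a proper learner. Its sample complexity is far from that of~\cite{GGKM21,MYan26}. We include it because it shows that one algorithm accounts both for that theorem and for Theorem~\ref{thm:main}.

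\subsubsection{Learning with Credit Attribution}\label{sec:credit}

In~\cite{LMNP24} the set $R$ is read as the list of examples that receive credit for the output. Their requirement, called counterfactual credit attribution, compares two distributions: that of $\cA(S)$ conditioned on the $i$'th example not being credited, and that of $\cA(S_{-i})$, where $S_{-i}$ is $S$ with the $i$'th example deleted. The two must be $(\eps,\delta)$-indistinguishable.

The learner of Theorem~\ref{thm:main} meets this requirement with parameters $(2\eps,2\delta)$. To see this, apply Definition~\ref{def:exceptions} to $S$ and $S_{-i}$ in both orders. By Item~3, conditioning on $i\notin R$ multiplies the relevant probabilities by a factor between $1$ and $1/(1-\eps/5)$. Hence every class of VC dimension $d$ can be learned while crediting $d$ examples, whatever the sample size.

The same paper studies a stricter model, in which the choice of $R$ must be private even for the members of $R$. There $\Omega(1/\alpha)$ credited examples are needed for every class that is not privately learnable. Our results do not apply to that model.

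\section{Proof Overview}\label{sec:overview}

The proof of Theorem~\ref{thm:main} has two steps. The first shows that a small random set of indices, which we call the \emph{pool}, is likely to contain $d$ indices that isolate an accurate hypothesis. The second selects such a hypothesis privately.

\subsection{Step 1: VC Dimension $d$ $\implies$ Isolation by $d$ Examples}

Put each index in the pool $P$ independently with a small probability $q$. For each labeling of $P$ that occurs in $\cH$, call the first hypothesis that realizes it a \emph{leader}. This is the rule of identification by enumeration~\cite{Gold67}; orderings of a class are also the basis of the compression schemes of~\cite{DKSZ16}. A leader $h$ is isolated by the whole pool, since every earlier hypothesis disagrees with it somewhere on $P$. We want to keep only $d$ indices of $P$.

Call $i\in P$ a \emph{pivot} of $h$ if $h$ stops being a leader when $i$ is removed. Pivots correspond to edges of the one-inclusion graph on $P$, each edge being charged to its later endpoint. This graph has at most $d$ edges per vertex~\cite{HLW94}, so an average leader has at most $d$ pivots. We bias the average gently towards accurate leaders. It then stays below $d+1$, and so a noticeable fraction of the weight lies on leaders with at most $d$ pivots.

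The pivots do not determine $h$. An earlier hypothesis that disagrees with $h$ at two or more indices of the pool may agree with it on all the pivots. This is why we do not get a compression scheme. The main point of the proof is that, typically, the pivots do rule out every earlier hypothesis that is \emph{close} to $h$.

Consider one such hypothesis $g$, at distance less than $r$, where $qr$ is tiny. Because $h$ is a leader, the pool meets $\Delta(g,h)$, although this set is very small. Suppose that it does so at an index $i$ that is not a pivot. Then $h$ is also a leader of $P\setminus\{i\}$, which is about $1/q$ times more likely as a pool, and there are fewer than $r$ choices for $i$. So this situation has probability $O(qr)$.

There may be a great many close hypotheses $g$, and a union bound over them would be useless. Instead we examine them one at a time, always choosing one that the indices found so far do not rule out. Each round that goes well finds a new pivot. So only $d+1$ rounds need to be considered, and the total failure probability is $O(dqr)$. Comparing a random set with the same set minus one element is in the tradition of the sampling lemmas of~\cite{CS89,GW01}.

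\subsection{Step 2: Isolation $\implies$ Private Learning with Exceptions}

Give each pair $(h,R)$ with $R\subseteq P$ a score that is high when $h$ is accurate and well isolated by $R$. An example outside $R$ changes this score by at most one. Although $\cH$ may be infinite, only $n^{O(d)}$ pairs have a positive score, because an isolated hypothesis must be the first one with its labeling of the sample. An exponential mechanism restricted to these pairs is therefore private, as in the choosing mechanism of~\cite{BNS16}.

It remains to protect the members of the pool who are not exceptions. Adding $i$ to the pool only adds competitors, so it cannot raise the probability of an output that avoids $i$. It cannot lower that probability by much either, since $i$ is rarely in the pool.

\section{Preliminaries}\label{sec:prelim}

\subsection{PAC Learning}

For a distribution $\cD$ on $X\times\{\pm1\}$, let $\loss_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. For a sample $S$, let $\loss_S(h)$ be the fraction of its examples on which $h$ errs. The distribution $\cD$ is \emph{realizable} if some member of $\cH$ has loss zero. An algorithm \emph{learns $\cH$ from $n$ examples} with parameters $\alpha,\beta$ if, for every realizable $\cD$, its output on $S\sim\cD^n$ has loss at most $\alpha$ with probability at least $1-\beta$. It is \emph{proper} if its hypotheses lie in $\cH$.

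Our statements about a fixed sample need no measurability assumptions. For statements about random samples we assume that $\cD$ is countably supported, or that $\cH$ is a countable class of measurable functions.

The \emph{growth function} $\pi_\cH(m)$, or $\pi(m)$, is the largest number of labelings that $\cH$ induces on at most $m$ points. If $\VC(\cH)=d$, then $\pi(m)\le(m+1)^d$ by the Sauer--Shelah lemma. The \emph{pseudo-dimension} of a class of real functions $f$ is the VC dimension of the sets $\{(z,t):f(z)>t\}$.

\begin{lemma}[Uniform Convergence, see~\cite{AB99}]\label{lem:uc}
Let $\VC(\cH)=d$ and $S\sim\cD^n$. There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item If $n\ge C_0(d\log(2/\alpha)+\log(2/\beta))/\alpha$, then every $h\in\cH$ with $\loss_S(h)\le\alpha/2$ has $\loss_\cD(h)\le\alpha$.
\item If $n\ge C_0(d+\log(2/\beta))/\alpha^2$, then $|\loss_S(h)-\loss_\cD(h)|\le\alpha$ for every $h\in\cH$.
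\end{enumerate}
\end{lemma}

\subsection{Combinatorial Dimensions}

The \emph{one-inclusion graph} of a set $V\subseteq\{\pm1\}^P$ has vertex set $V$. Two vertices are adjacent if they differ in exactly one coordinate.

\begin{lemma}[Haussler, Littlestone and Warmuth~\cite{HLW94}]\label{lem:hlw}
If $P$ is finite and $V\subseteq\{\pm1\}^P$ has VC dimension at most $d$, then its one-inclusion graph has at most $d|V|$ edges.
\end{lemma}

The \emph{Littlestone dimension} can be defined recursively. Every nonempty class $V$ has $\Ldim(V)\ge0$. It has $\Ldim(V)\ge t+1$ if there is a point $x$ such that both classes $\{h\in V:h(x)=y\}$, for $y=\pm1$, have Littlestone dimension at least $t$. We always have $\VC(V)\le\Ldim(V)$.

\subsection{Differential Privacy}

Two distributions are \emph{$(\eps,\delta)$-indistinguishable} if the probability of every event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. An algorithm is \emph{$(\eps,\delta)$-DP} if its output distributions are $(\eps,\delta)$-indistinguishable on any two samples that differ by replacing one example. The next two results are used only in the lower bound.

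\begin{theorem}[Alon, Livni, Malliaris and Moran~\cite{ALMM19}]\label{thm:almm}
There is $c>0$ such that the following holds. If a $(0.1,c/(m^2\log m))$-DP algorithm, proper or not, learns thresholds on $[N]$ from $m$ examples with $\alpha=\beta=1/16$, then $m=\Omega(\log^*N)$.
\end{theorem}

\begin{lemma}[Private Selection from a List~\cite{KLNRS11}, in the form of~\cite{BLM20}]\label{lem:generic}
For every list of $t$ hypotheses there is an $(\eps,0)$-DP algorithm, using $O(\log(2t/\beta)/(\alpha\eps))$ examples from $\cD$, with the following guarantee. If some hypothesis on the list has loss at most $\alpha$, then with probability at least $1-\beta$ it returns one of loss at most $2\alpha$.
\end{lemma}

\section{Isolation in VC Classes}\label{sec:isolation}

\subsection{Theorem Statement}

Throughout this section we fix a sample $S$ indexed by $[n]$, a hypothesis $c\in\cH$, and an integer $r\ge1$. The labels of $S$ play no role. A \emph{$q$-random pool} is a random set of indices that contains each index independently with probability $q$. We write $\mu_q(P)$ for the probability that it equals $P$, and $P-i$ for $P\setminus\{i\}$. For $i\in P$ and $q\le1/2$,
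\begin{equation}\label{eq:ratio}
\mu_q(P)=\frac q{1-q}\,\mu_q(P-i)\le2q\,\mu_q(P-i).
\end{equation}

Call a pool $P$ \emph{$(k,r,\rho)$-good for $c$} if there are $h\in\cH$ and $R\subseteq P$ with
\[
|R|\le k,\qquad\iso_S(h,R)\ge r,\qquad|\Delta(h,c)|\le\rho.
\]
Every superset of a good pool is good.

\begin{theorem}\label{thm:isolation}
Let $\VC(\cH)=d\ge1$, let $k$ be an integer with $d\le k\le2d$, and put $\gamma=\frac{k+1-d}{2(k+1)}$. Suppose that
\[
0<q\le\frac{\gamma}{16(k+1)r}\qquad\text{and}\qquad q\rho\ge\frac1\gamma\ln\frac{4\pi(n)}\gamma.
\]
Then a $q$-random pool is $(k,r,\rho)$-good for $c$ with probability at least $1/2$.
\end{theorem}

\subsection{Leaders and Pivots}

For $P\subseteq[n]$, the set of \emph{leaders} of $P$ is
\[
\Lead(P)=\{h\in\cH:\ \Delta(g,h)\cap P\ne\emptyset\text{ for every }g\prec h\}.
\]
It contains exactly one hypothesis for each labeling of $P$ induced by $\cH$, namely the first. Therefore $|\Lead(P)|\le\pi(|P|)$. It is also monotone:
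\begin{equation}\label{eq:monotone}
P'\subseteq P\implies\Lead(P')\subseteq\Lead(P).
\end{equation}
A \emph{configuration} is a pair $(P,h)$ with $h\in\Lead(P)$. There are finitely many configurations. The set of \emph{pivots} of a configuration is
\[
\piv(P,h)=\{i\in P:\ h\notin\Lead(P-i)\}.
\]
So if $i\in P$ is not a pivot, then $(P-i,h)$ is again a configuration.

\subsubsection{The Pivots Usually Isolate}

The next lemma is the heart of the paper. It makes no assumption on the class. Call a configuration \emph{deficient} if it has at most $k$ pivots and $h$ is not $r$-isolated by $\piv(P,h)$.

\begin{lemma}\label{lem:pivots}
Let $\nu$ be a measure on configurations of total mass at most one. Suppose that
\begin{equation}\label{eq:theta}
\nu(P,h)\le\theta\cdot\nu(P-i,h)\qquad\text{whenever }i\in P\setminus\piv(P,h).
\end{equation}
Then the deficient configurations have total mass at most $\theta(k+1)r$.
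\end{lemma}

\begin{proof}
We analyze the following deterministic procedure. It is not part of the learning algorithm.

\begin{tcolorbox}
\begin{center}
{\bf The Probe of a Configuration $(P,h)$}
\end{center}
Set $R_0=\emptyset$. For $t=1,\dots,k+1$:
\begin{enumerate}
\item If $h$ is $r$-isolated by $R_{t-1}$, stop.
\item Otherwise, let $g_t$ be the first $g\prec h$ with $|\Delta(g,h)|<r$ and $\Delta(g,h)\cap R_{t-1}=\emptyset$.
\item Set $R_t=R_{t-1}\cup(\Delta(g_t,h)\cap P)$.
\end{enumerate}
Let $U(P,h)$ be the union of the sets $\Delta(g_t,h)$ over the rounds that were completed.
\end{tcolorbox}

Clearly $|U(P,h)|\le(k+1)r$. Every completed round adds at least one new index. Indeed, $\Delta(g_t,h)$ meets $P$ because $h$ is a leader, and it avoids $R_{t-1}$ by construction.

Let $(P,h)$ be deficient. As long as $R_{t-1}\subseteq\piv(P,h)$, the hypothesis $h$ is not $r$-isolated by $R_{t-1}$, and so round $t$ is completed. There are at most $k$ pivots. Hence some round $t\le k+1$ adds an index $i$ that is not a pivot. Fix one such $t$ and $i$, and map $(P,h)$ to the configuration $(P-i,h)$.

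We claim that $i\in U(P-i,h)$. We have $i\in P$ and $i\notin R_{t-1}$, so $i\notin\Delta(g_s,h)$ for every $s<t$. By induction on $s$, the probe of $(P-i,h)$ produces the same $g_s$ and $R_s$ as the probe of $(P,h)$ for all $s<t$. Steps 1 and 2 depend only on $h$ and $R_{t-1}$, so it also produces the same $g_t$. Since $i\in\Delta(g_t,h)$, the claim follows.

Thus every preimage of a configuration $(P',h)$ has the form $(P'\cup\{i\},h)$ with $i\in U(P',h)$. There are at most $(k+1)r$ of them, and by~\eqref{eq:theta} each has mass at most $\theta\,\nu(P',h)$. Summing over $(P',h)$ proves the lemma.
\end{proof}

\subsubsection{An Average Leader Has Few Pivots}

For $b\ge1$, define weights that favor the leaders close to $c$:
\[
w_P(h)=b^{-|\Delta(h,c)\cap P|},\qquad Z(P)=\sum_{h\in\Lead(P)}w_P(h).
\]
One leader agrees with $c$ on all of $P$, so $Z(P)\ge1$.

\begin{lemma}\label{lem:few}
If $\VC(\cH)=d$, then for every $P$,
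\[
\sum_{h\in\Lead(P)}w_P(h)\,|\piv(P,h)|\le b\,d\,Z(P).
\]
\end{lemma}

\begin{proof}
Identify the leaders with their labelings of $P$, and consider the one-inclusion graph on them. Let $i\in\piv(P,h)$. Then some $g\prec h$ has $\Delta(g,h)\cap P=\{i\}$. The leader $h'$ that agrees with $g$ on $P$ satisfies $h'\preceq g\prec h$. So $\{h,h'\}$ is an edge in direction $i$, and $h$ is its later endpoint. The edge determines the pair $(h,i)$. Moreover, $w_P(h)\le b\min\{w_P(h),w_P(h')\}$.

Let $V_\tau=\{h\in\Lead(P):w_P(h)>\tau\}$. The sum in the lemma is at most
\[
b\sum_{\text{edges }\{h,h'\}}\min\{w_P(h),w_P(h')\}
=b\int_0^\infty\#\{\text{edges inside }V_\tau\}\,\mathrm d\tau
\le b\int_0^\infty d\,|V_\tau|\,\mathrm d\tau
=b\,d\,Z(P),
\]
where the inequality is Lemma~\ref{lem:hlw} applied to each $V_\tau$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:isolation}}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}]
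Take $b=(k+1+d)/(2d)$. Then
\[
1<b\le2,\qquad\frac{bd}{k+1}=1-\gamma,\qquad1-\frac1b=\frac{k+1-d}{k+1+d}\ge\gamma.
\]
Draw a $q$-random pool $P$, and then draw a leader $h$ of $P$ with probability proportional to $w_P(h)$. This gives the distribution
\[
\nu(P,h)=\mu_q(P)\,\frac{w_P(h)}{Z(P)}
\]
on configurations. We establish three facts about it.

\medskip\noindent\emph{(i) For every $P$, the leader has at most $k$ pivots with conditional probability at least $\gamma$.}
By Lemma~\ref{lem:few} and Markov's inequality, it has $k+1$ or more pivots with conditional probability at most $bd/(k+1)=1-\gamma$.

\medskip\noindent\emph{(ii) The configuration is deficient with probability at most $\gamma/4$.}
Let $i\in P\setminus\piv(P,h)$. We have $w_P(h)\le w_{P-i}(h)$. By~\eqref{eq:monotone}, every leader of $P-i$ is a leader of $P$, and its weight drops by a factor of at most $b$ when $i$ is added. So $Z(P)\ge Z(P-i)/b$. Together with~\eqref{eq:ratio}, this gives~\eqref{eq:theta} with $\theta=4q$. Lemma~\ref{lem:pivots} bounds the probability by $4q(k+1)r\le\gamma/4$.

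\medskip\noindent\emph{(iii) We have $|\Delta(h,c)|>\rho$ with probability at most $\gamma/4$.}
By~\eqref{eq:monotone}, all leaders of all pools belong to $\Lead([n])$, which has at most $\pi(n)$ members. For a fixed member $g$ with $|\Delta(g,c)|>\rho$, the bound $Z(P)\ge1$ gives
\[
\Pr[h=g]\le\E_P[w_P(g)]=\bigl(1-q(1-1/b)\bigr)^{|\Delta(g,c)|}\le e^{-\gamma q\rho}\le\frac\gamma{4\pi(n)}.
\]
Now sum over $g$.

\medskip
Suppose that $P$ is not good. Then every configuration $(P,h)$ with at most $k$ pivots is deficient or has $|\Delta(h,c)|>\rho$, since otherwise $h$ and $R=\piv(P,h)$ would show that $P$ is good. By (i), (ii) and (iii),
\[
\gamma\cdot\Pr[P\text{ is not good}]\le\frac\gamma4+\frac\gamma4.\qedhere
\]
\end{proof}

\subsection{Classes of Polynomial Growth}

For Theorem~\ref{thm:density} we replace Lemma~\ref{lem:few} by another observation. The average number of pivots is at most the rate at which the number of leaders grows with the pool, on a logarithmic scale.

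\begin{theorem}\label{thm:isolation-density}
Suppose that $\pi(m)\le C(m+1)^s$ for all $m\ge0$, and let $\rho\ge2$. Put $k=\lfloor s\rfloor$, $\sigma=k+1-s$, $\gamma=\sigma/(2k+2)$, and
\[
q_0=\frac1{\rho-1}\ln\frac{4n\pi(n)}\gamma,\qquad
\Lambda=\bigl(2C(1+q_0n)^s\bigr)^{2/\sigma},\qquad q_1=\Lambda q_0.
\]
If $q_1\le\gamma/(8(k+1)r)$, then a $q_1$-random pool is $(k,r,\rho)$-good for $c$ with probability at least $\gamma/2$.
\end{theorem}

\begin{proof}
Define
\[
\Near(P)=\{h\in\Lead(P):|\Delta(h,c)|\le\rho\},\qquad f(P)=\ln\max\{1,|\Near(P)|\}.
\]
Both are monotone in $P$. Let $F(q)$ be the expectation of $f$ over a $q$-random pool. By Jensen's inequality,
\[
F(q_1)-F(q_0)\le F(q_1)\le\ln C+s\ln(1+q_1n)\le(s+\sigma/2)\ln\Lambda.
\]
Apply the mean value theorem in the variable $\ln q$. It gives $q\in[q_0,q_1]$ with
\begin{equation}\label{eq:russo}
\E_{P\sim\mu_q}\sum_{i\in P}\bigl(f(P)-f(P-i)\bigr)=qF'(q)\le s+\frac\sigma2=(1-\gamma)(k+1).
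\end{equation}
The first equality is the Margulis--Russo formula, obtained by differentiating in each inclusion probability separately. As goodness is monotone, it suffices to prove the conclusion for this $q$.

Set $\nu(P,h)=\mu_q(P)/|\Near(P)|$ for $h\in\Near(P)$, and $\nu(P,h)=0$ otherwise. If $h\in\Near(P)$ and $i\in P$ is not a pivot, then $h\in\Near(P-i)\subseteq\Near(P)$. So~\eqref{eq:theta} holds with $\theta=2q$. By Lemma~\ref{lem:pivots}, the deficient configurations have mass at most $\gamma/4$.

Let $G$ be the event that $\Near(P-i)\ne\emptyset$ for every $i\in[n]$. If $\Near(P-i)$ is empty, then the leader of $P-i$ that agrees with $c$ on $P-i$ is at distance more than $\rho$ from $c$. A union bound over $i$ and over $\Lead([n])$ gives
\[
\Pr[\text{not }G]\le n\pi(n)e^{-q(\rho-1)}\le\gamma/4.
\]
On $G$, the average number of pivots over $h\in\Near(P)$ is
\[
\sum_{i\in P}\left(1-\frac{|\Near(P-i)|}{|\Near(P)|}\right)\le\sum_{i\in P}\bigl(f(P)-f(P-i)\bigr),
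\]
because $1-u\le\ln(1/u)$. The right-hand side is nonnegative for every $P$. So by~\eqref{eq:russo} and Markov's inequality, the configurations in $G$ with more than $k$ pivots have mass at most $1-\gamma$.

It follows that mass at least $(1-\gamma/4)-(1-\gamma)-\gamma/4=\gamma/2$ lies on configurations that have $h\in\Near(P)$, have at most $k$ pivots, and are not deficient. The pool of each of them is good.
\end{proof}

\section{Isolation Implies Private Learning with Exceptions}\label{sec:private}

\subsection{Construction of the Learner}

The learner is an exponential mechanism~\cite{MT07} over the candidates of positive score, in the manner of~\cite{BNS16}. Fix integers $n\ge1$ and $k\ge0$, parameters $\eps,\delta,\alpha,\beta\in(0,1)$, and a pool rate $p$. Put
\begin{equation}\label{eq:params}
\eta=\frac\eps5,\qquad\kappa=\frac{\eps\delta\beta}{10},\qquad B=\pi(n)(n+1)^k,\qquad r=\left\lceil\frac{10}\eps\ln\frac B\kappa\right\rceil.
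\end{equation}
For a sample $S$ indexed by $I\subseteq[n]$, let $\excess_S(h)$ be the number of mistakes of $h$ on $S$ minus the least number of mistakes of a member of $\cH$. The \emph{score} of a pair $(h,R)$ is
\[
u_S(h,R)=\min\left\{\iso_S(h,R),\ r,\ \frac{\alpha n-\excess_S(h)}2\right\}.
\]

\begin{tcolorbox}
\begin{center}
{\bf The Learner $M$}
\end{center}
\begin{enumerate}
\item Draw a $p$-random pool $P\subseteq I$. The pool is not released.
\item Give weight $e^{\eta u_S(h,R)}$ to each pair $(h,R)$ with $h\in\cH$, $R\subseteq P$, $|R|\le k$ and $u_S(h,R)>0$. Give weight $e^{\eta r/2}$ to a special outcome $\bot$.
\item Draw an outcome with probability proportional to its weight, and output it. In place of $\bot$, output the first member of $\cH$ with $R=\emptyset$.
\end{enumerate}
\end{tcolorbox}

If $u_S(h,R)>0$, then no $g\prec h$ has $\Delta(g,h)=\emptyset$. So $h$ is the first hypothesis with its labeling of the sample, and there are at most $\pi(n)$ such hypotheses. Consequently at most $B$ pairs receive a weight. In particular, $M$ is well defined.

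\begin{theorem}\label{thm:selection}
Suppose that $0\le p\le\eps/5$ and $r\le\alpha n/4$. Then:
\begin{enumerate}
\item $M$ is $(\eps,\delta)$-private with $k$ exceptions, and each index is an exception with probability at most $p$.
\item $M$ is $(\eps,\delta)$-DP with respect to changing one label.
\item Let $S$ have size $n$, and let $c\in\cH$ minimize $\loss_S$. If a $p$-random pool is $(k,r,\alpha n/2)$-good for $c$ with probability at least $1-\beta/2$, then with probability at least $1-\beta$ the output satisfies $\loss_S(h)\le\loss_S(c)+\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:selection}}

\begin{proof}
We treat $\bot$ as a separate outcome with $R=\emptyset$. Replacing it by a fixed pair afterwards does not affect privacy.

\medskip\noindent\emph{Privacy for a fixed pool.}
Let $S,S'$ be $i$-neighbors, and fix a pool $P$ with $i\notin P$. For $R\subseteq P$, the minimum in Definition~\ref{def:iso} ranges over the same hypotheses $g$ for $S$ and for $S'$, and each distance changes by at most one. The excess changes by at most two. Therefore
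\begin{equation}\label{eq:sensitivity}
|u_S(h,R)-u_{S'}(h,R)|\le1.
\end{equation}

For a set $E$ of outcomes, let $W_S(E)$ be its weight under $S$, and let $W_S$ be the total weight. If an outcome has positive weight under both samples, its two weights differ by a factor of at most $e^\eta$. If it has positive weight under only one of them, that weight is at most $e^\eta$, and each sample has at most $B$ such outcomes. Hence
\[
W_S(E)\le e^\eta\bigl(W_{S'}(E)+B\bigr)\qquad\text{and}\qquad W_{S'}\le e^\eta(W_S+B).
\]
By the choice of $r$, we have $B\le\kappa e^{\eta r/2}\le\kappa W_S$. Writing $M_P$ for the learner run with the pool $P$, we obtain
\begin{equation}\label{eq:fixedpool}
\Pr[M_P(S)\in E]=\frac{W_S(E)}{W_S}\le e^{2\eta}(1+\kappa)\frac{W_{S'}(E)}{W_{S'}}+e^\eta\kappa\le e^{3\eta}\Pr[M_P(S')\in E]+\delta.
\end{equation}

\medskip\noindent\emph{Privacy for a random pool.}
Now let $E$ consist of outcomes with $i\notin R$. Let $P$ be a $p$-random pool of the indices other than $i$, which are common to $S$ and $S'$. Adding $i$ to the pool leaves the weight of $E$ unchanged and cannot decrease the total weight. Also, $i$ is absent from the pool with probability at least $1-p$. These two facts give
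\[
\Pr[M(S)\in E]\le\E_P\Pr[M_P(S)\in E],\qquad
\Pr[M(S')\in E]\ge(1-p)\,\E_P\Pr[M_P(S')\in E].
\]
Both inequalities also hold when the sample in question has no $i$'th example. Combining them with~\eqref{eq:fixedpool} and with $1/(1-p)\le e^{2\eta}$, we get
\[
\Pr[M(S)\in E]\le e^{5\eta}\Pr[M(S')\in E]+\delta,
\]
and $5\eta=\eps$. An exception must belong to the pool, so Item~1 is proved.

\medskip\noindent\emph{Labels.}
The quantity $\iso_S$ does not depend on the labels. So if $S$ and $S'$ differ only in the $i$'th label, then~\eqref{eq:sensitivity} holds for all pairs, including those with $i\in R$. Then~\eqref{eq:fixedpool} holds for every pool and every event. Averaging over the pool proves Item~2.

\medskip\noindent\emph{Accuracy.}
Suppose that the pool is good, as witnessed by $(h,R)$. Then $\excess_S(h)\le|\Delta(h,c)|\le\alpha n/2$. Since $r\le\alpha n/4$, the pair has score $r$. So $\bot$ is drawn with probability at most
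\[
e^{\eta r/2}/e^{\eta r}\le\kappa\le\beta/2.
\]
Every other outcome has a positive score, and hence has excess less than $\alpha n$. This proves Item~3.
\end{proof}

\section{Wrapping up (Proofs of the Upper Bounds)}\label{sec:wrap}

We will use the following remark. The union of $t$ independent $q$-random pools is a random pool of rate at most $tq$. So if a $q$-random pool is good with probability at least $\lambda$ and $tq\le1$, then a $tq$-random pool is good with probability at least $1-(1-\lambda)^t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=d$ or $k=2d$. Take $\gamma$ as in Theorem~\ref{thm:isolation} and $r$ as in~\eqref{eq:params}, and set
\[
\rho=\frac{\alpha n}2,\qquad q=\frac1{\gamma\rho}\ln\frac{4\pi(n)}\gamma,\qquad t=\left\lceil\log_2\frac2\beta\right\rceil,\qquad p=tq.
\]
Assume that
\begin{equation}\label{eq:samplesize}
\alpha n\ge\frac{32(k+1)\,r}{\gamma^2}\,\ln\frac{4\pi(n)}\gamma.
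\end{equation}
This is exactly the condition $q\le\gamma/(16(k+1)r)$, and it also implies $r\le\alpha n/4$. Since $\eps r\ge10\ln(10/\beta)\ge t$, we have $p\le\eps/16$.

By Theorem~\ref{thm:isolation} and the remark above, for every sample of size $n$ and every $c\in\cH$, a $p$-random pool is $(k,r,\rho)$-good for $c$ with probability at least $1-\beta/2$. Theorem~\ref{thm:selection} now gives the privacy guarantee and Items 1, 3 and 4.

To solve~\eqref{eq:samplesize}, note that $\ln(4\pi(n)/\gamma)=O(d\log n)$ and
\[
r=O\left(\frac{d\log n+\log(1/\eps\delta\beta)}\eps\right).
\]
For $k=d$ we have $\gamma=1/(2d+2)$, and for $k=2d$ we have $\gamma\ge1/4$. So~\eqref{eq:samplesize} holds for all $n\ge n_0$, with $n_0$ as stated in each case.

Finally, run the construction with $\alpha/2$ and $\beta/2$ in place of $\alpha$ and $\beta$. Item~2 then follows from Item~1 and the first part of Lemma~\ref{lem:uc}.
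\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Define $h_\theta(z,t)=+1$ if $\ell(\theta,z)>t$, and $h_\theta(z,t)=-1$ otherwise. These functions form a class of VC dimension at most $d$. Replace each input $z_i$ by the example $((z_i,t_i),-1)$, where the $t_i$ are independent and uniform in $[0,1]$. The population loss of $h_\theta$ on such examples is $\E_{z\sim\cD}\,\ell(\theta,z)$. (To keep the distribution countably supported, one may instead draw $t_i$ from a grid fine enough to change every loss by at most $\alpha/8$.)

Apply Theorem~\ref{thm:main} and the second part of Lemma~\ref{lem:uc}, both with parameters $\alpha/4$ and $\beta/2$. The learner is proper, so its hypothesis equals $h_{\hat\theta}$ for some $\hat\theta$, which we choose by a fixed rule. The excess risk of $\hat\theta$ is at most $\alpha$ with probability at least $1-\beta$. Privacy holds for each value of $(t_i)_{i\in[n]}$, and hence on average.
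\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Use Theorem~\ref{thm:isolation-density} with $\rho=\alpha n/2$ and with $r$ from~\eqref{eq:params}. With constants that depend only on $C$ and $s$,
\[
q_0n=O\left(\frac{\log n}\alpha\right),\qquad q_1n\le\left(\frac{2\log n}\alpha\right)^{O(1)},\qquad r=O\left(\frac{\log(n/\eps\delta\beta)}\eps\right).
\]
So for $n$ as in the statement we have $\rho\ge2$, $r\le\alpha n/4$ and $q_1\le\gamma/(8(k+1)r)$.

Let $t=\lceil(2/\gamma)\ln(2/\beta)\rceil$ and $p=tq_1$. Then $t\le\eps r/\gamma$, so $p\le\eps/8$. A $p$-random pool is good with probability at least $1-(1-\gamma/2)^t\ge1-\beta/2$. The growth bound also bounds $\VC(\cH)$ in terms of $C$ and $s$, and we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

The theorem of~\cite{BLM20} is the case $k=p=0$. If $\Ldim(\cH)=L$, then by Proposition~\ref{prop:littlestone} the empty pool is $(0,r,\alpha n/2)$-good as soon as $\alpha n\ge2^{O(L^2)}r$. Theorem~\ref{thm:selection} and Lemma~\ref{lem:uc} then give a proper $(\eps,\delta)$-DP learner that uses $2^{O(L^2)}\cdot\tilde O(\log(2/\beta\delta)/(\alpha\eps))$ examples.

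\section{The Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

A learner with fewer than $k$ exceptions must leave one of the $k$ thresholds without any. We hide a private sample at a random one of them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\cA$ is an algorithm of the kind the theorem rules out. Fix $N$ and the corresponding points $x_{j,a}$. Let $\mathcal Q$ be the set of distributions on $[N]\times\{\pm1\}$ that are realizable by thresholds. Let $\Pi$ be any finitely supported distribution on $\mathcal Q$.

\begin{tcolorbox}
\begin{center}
{\bf The Threshold Learner $T_\Pi$}
\end{center}
The input is a sample $((a_i,y_i))_{i\in[n]}$ over $[N]\times\{\pm1\}$.
\begin{enumerate}
\item Draw $j^*,j_1,\dots,j_n$ independently and uniformly from $[k]$. For each $j\ne j^*$, draw $Q_j\sim\Pi$ independently.
\item For each $i$ with $j_i\ne j^*$, overwrite $(a_i,y_i)$ by a fresh draw from $Q_{j_i}$.
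\item Run $\cA$ on $((x_{j_i,a_i},y_i))_{i\in[n]}$ to obtain $(h,R)$.
\item If $j_i\ne j^*$ for every $i\in R$, then with probability $1/2$ output the function $a\mapsto h(x_{j^*,a})$. In all other cases output $\bot$.
\end{enumerate}
\end{tcolorbox}

\noindent\emph{$T_\Pi$ is $(\eps,\delta)$-DP for $\eps=0.1$.}
Let two inputs $S,S'$ differ at the index $i$, and fix the random choices of Steps 1 and 2. If $j_i\ne j^*$, the two runs are identical. Otherwise, every output other than $\bot$ requires $i\notin R$. So for every set $E$ of functions, Definition~\ref{def:exceptions} gives
\[
\Pr[T_\Pi(S)\in E]\le e^\eps\Pr[T_\Pi(S')\in E]+\delta/2,
\]
and the same holds with $S$ and $S'$ exchanged. Let $v,v'\le1/2$ be the probabilities of an output other than $\bot$ on $S$ and on $S'$. Then
\[
v'-v\le(e^\eps-1)v+\delta/2\le(e^\eps-1)(1-v')+\delta/2,
\]
which rearranges to $1-v\le e^\eps(1-v')+\delta/2$. Adding the bounds for $E$ and for $\bot$ proves the claim. From now on we replace $\bot$ by a constant function.

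\medskip\noindent\emph{$T_\Pi$ succeeds with noticeable probability.}
Draw $Q_{j^*}\sim\Pi$, and let the input be drawn from $Q_{j^*}^n$. Then $\cA$ receives an i.i.d.\ sample from the following distribution: choose $j$ uniformly, draw $(a,y)\sim Q_j$, and return $(x_{j,a},y)$. This distribution is realizable by $\cH$. So with probability at least $1/2$, the hypothesis $h$ has loss at most $1/(32k)$ on it. In that case $a\mapsto h(x_{j,a})$ has loss at most $1/32$ under $Q_j$, for every $j$.

The joint distribution of $Q_1,\dots,Q_k$, the indices $j_1,\dots,j_n$, and the input and output of $\cA$ does not depend on $j^*$. Since $|R|\le k-1$, given all of these the test in Step~4 passes with probability at least $1/k$. Altogether, $T_\Pi$ outputs a function of loss at most $1/32$ with probability at least $1/(4k)$, on average over the target drawn from $\Pi$.

\medskip\noindent\emph{Removing the prior.}
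The $(0.1,\delta)$-DP algorithms from $([N]\times\{\pm1\})^n$ to $\{\pm1\}^{[N]}$ form a compact convex set of stochastic matrices. For each $Q\in\mathcal Q$, the success probability is linear in the algorithm. By the minimax theorem, for every finite subset of $\mathcal Q$ there is one such algorithm that succeeds with probability at least $1/(4k)$ on each of its members. By compactness, one algorithm $T$ does so for all $Q\in\mathcal Q$.

Run $T$ on $14k$ disjoint samples. With probability at least $1-e^{-7/2}\ge31/32$, one of the outputs has loss at most $1/32$. Choose among the outputs by Lemma~\ref{lem:generic}, on fresh examples, with $\eps=0.1$ and $\alpha=\beta=1/32$. Each example is used in only one of these computations, so the resulting algorithm is $(0.1,\delta)$-DP.

This algorithm learns thresholds on $[N]$ with $\alpha=\beta=1/16$ from $m=O(kn)$ examples, and $m$ does not depend on $N$. If $c_k$ is small enough, then $\delta\le c/(m^2\log m)$. For large $N$ this contradicts Theorem~\ref{thm:almm}.
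\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the largest exception number of a class of VC dimension $d$. Several questions remain.

\begin{enumerate}
\item {\bf Individual Classes.} The exception number of a class is at least its number of independent thresholds and at most its growth exponent. The upper bound is not always tight: point functions have exponent one and need no exceptions. Is there a combinatorial parameter, or an online game, that characterizes $\ex(\cH)\le k$ as the Littlestone dimension characterizes $\ex(\cH)=0$?
\item {\bf Pure Privacy.} Our learner needs $\delta>0$ in order to name an isolated hypothesis out of an infinite class. Do $O(d)$ exceptions suffice when $\delta=0$? The sample compression conjecture would imply this for improper learners.
\item {\bf Sample Complexity.} We do not know whether our dependence on $d$ is optimal. Can $O(d)$ exceptions be combined with $\tilde O(d/\alpha)$ examples, for constant $\eps$?
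\item {\bf Efficiency.} The learner $M$ enumerates $n^{O(d)}$ candidates. Is there an efficient version, given an oracle that returns the first hypothesis consistent with a sample?
\end{enumerate}

\end{document}
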